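\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Error Control in\\
Functional Post-Clustering Selective Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patients are often clustered by their longitudinal health records, and the
clusters are then compared on the same records. Zhu, Gai and Zhang proved that
a selective test for this comparison has exact selective type-I error. Their
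proof, like its predecessors, first identifies a truncated $\chi$ law through
independence properties of Gaussian vectors. We show that this step can be left
out. Exactness holds whenever the data have a density, and follows from one
integration in polar coordinates. The truncated $\chi$ formula is recovered
afterwards from the Pythagorean theorem. We also replace the asymptotic analysis
of power by a short finite-sample bound. The original power theorem is false as
literally stated, and the bound gives corrected versions of it.
\end{abstract}

\section{Introduction}\label{sec:intro}

Groups produced by a clustering algorithm tend to look different even when all
subjects come from one population. A two-sample test that ignores how the groups
were found therefore rejects too often. Selective inference corrects this by
calibrating the test on those datasets that would have produced the same groups.

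\citet{ZGZ} developed such a test, called \texttt{PSIMF}, for functional data
observed at irregular times. Their application is the search for subtypes of
acute kidney injury in electronic health records (EHR). The central guarantee,
their Theorem~4.1, says that under the null hypothesis the selective $p$-value is
exactly uniform given the clustering. Their Theorem~4.2 concerns its asymptotic
power.

In this paper, we prove the central guarantee from the definition of the
$p$-value. The conditioning in that definition divides the sample space into
rays. On each ray, the test rejects the outermost fraction $\alpha$ of the
selected probability mass. It therefore rejects a fraction $\alpha$ of the
selected mass in total, and one never needs to know how the mass is spread along
a ray.

\subsection{Main Contributions}\label{sec:contributions}

Our results are as follows.
\begin{enumerate}
\item We prove Theorem~4.1 of \citet{ZGZ} in full, and without its hypothesis
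that the difference of cluster means is a centered isotropic Gaussian vector.
The proof uses polar coordinates and the intermediate value theorem. It does not
use the independence of orthogonal projections, the independence of length and
direction, or the distribution of the test statistic.

\item Under that Gaussian hypothesis, we identify the $p$-value with the
truncated $\chi$ tail used for computation. Thus both forms of the $p$-value are
covered, for fixed and for random observation times, and no lemma of \citet{ZGZ}
is assumed.

\item We bound the selective type-II error in finite samples by a trace
inequality and Markov's inequality. This avoids the limit of the sample
covariance, Slutsky's theorem, the Sherman--Morrison formula and the assumption
of balanced clusters. We show by example that the original power theorem needs a
correction, and we give two corrected forms.
\end{enumerate}

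\subsection{Related work}\label{sec:related}

\paragraph{Selective Inference.}
The conditional approach was developed by \citet{Lee} and \citet{FST}. The
shortest earlier proof for the truncated $\chi$ test that we know is that of
\citet[Section~3.1]{LT}. It shows that the length of a Gaussian projection, its
direction and the residual are independent, using orthogonality and Basu's
theorem. It then derives the truncated law and applies the probability integral
transform. \citet{GBW} introduced the test for clustering, and the $p$-value
studied here is an adaptation of theirs. The independence argument is followed in
that paper, in \citet{CW} and \citet{ZGZ}, and recently in \citet{Nak}.
\citet[Theorem~1]{Sood} gives a general exactness result. Its input is a
$p$-value already known to be uniform given the conditioning variables, which in
the present problem is the independence statement.

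\paragraph{Densities Along Rays.}
The closest earlier work is \citet[Lemma~1 and Theorem~1]{YBJL}. They compute the
conditional density along a ray for a Gaussian vector with arbitrary mean, and
deduce uniformity from it. Our identification of the $\chi$ formula is the
centered case of their computation, extended to a random mean. Our proof of
uniformity comes before any such computation. Its mechanism is the classical
conditional probability integral transform \citep{Ros}, which we prove in the
form needed. We claim no novelty for these tools. The simplification is that,
applied in this order, they make the Gaussian part of the earlier proofs
unnecessary for exactness.

\paragraph{Unknown Covariance.}
\citet{YB} and \citet{CG} construct exact post-clustering tests for an unknown
variance and an unknown covariance matrix, respectively. Their statistics use the
classical split into between-cluster and within-cluster variation, which also
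underlies our power bound.

\subsection{Notation and Preliminaries}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of
a matrix, and $1_n$ for the vector of $n$ ones. An $n\times m\times q$ tensor is
identified with the $n\times d$ matrix, $d=mq$, whose rows are its vectorized
slices. This preserves norms and turns mode-1 products into matrix products. The
$i$th row of a matrix $X$, viewed as a column, is $X_i$. The $\chi_d$ distribution
has density proportional to $r^{d-1}e^{-r^2/2}$ on $(0,\infty)$ and second moment
$d$.

\subsection{Paper Organization}

Sections~\ref{sec:problem} and~\ref{sec:method} recall the model and the test.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion}
discusses their scope. The two theorems are proved in Appendix~\ref{app:main}.
Appendix~\ref{app:aux} treats the hypotheses of the power theorem.

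\section{Problem Formulation}\label{sec:problem}

\subsection{Model Setup}

There are $n$ independent subjects. Subject $i$ carries an $m$-variate Gaussian
process on $[0,1]$ with mean function $\mu_i$ and a covariance function $R$ common
to all subjects. Each feature is recorded at finitely many times, with
independent centered Gaussian noise. The collection $\Omega$ of observation times
is either fixed, or random and independent of the processes and the noise. This
includes Assumption~1 of \citet{ZGZ}, where the times are uniform and $\mu_i$ and
$R$ are Lipschitz.

\subsection{Formulation of the Post-clustering Inference Problem}

Fix a partition $\{\cC_1,\cC_2\}$ of $\{1,\dots,n\}$ into two nonempty sets, and
suppose that the subjects in $\cC_k$ share a mean function $\mu_{\cC_k}$. When the
clustering algorithm returns this partition, one tests
\[
H_0:\mu_{\cC_1}=\mu_{\cC_2}\qquad\text{against}\qquad
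H_1:\mu_{\cC_1}\ne\mu_{\cC_2}.
\]
The selective type-I and type-II errors are the usual error probabilities,
conditioned on the event that this partition is returned.

\section{Selective Inference for Functional Data Clustering}\label{sec:method}

This section restates the construction of \citet{ZGZ} in matrix notation.

\subsection{Low-dimensional Embedding and Whitening Transformation}
\label{sec:whitening}

Each record is fitted by ridge regression on basis functions
$\phi_1,\dots,\phi_q$. The $d=mq$ coefficients of subject $i$ form the $i$th row of
a matrix $H\in\RR^{n\times d}$. Given $\Omega$, ridge regression is a linear map, so
the rows $H_i$ are conditionally independent Gaussian vectors. Let $\Lambda_{(i)}$
be their conditional covariance matrices, which the construction requires to be
invertible. The whitened data, written $L(\mathcal W)$ by \citet{ZGZ}, have rows
\begin{equation}\label{eq:white}
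X_i=\Lambda_{(i)}^{-1/2}H_i,\qquad i=1,\dots,n.
\end{equation}
Let $\Theta$ be the mean of $X$ given $\Omega$. Given $\Omega$, the entries of
$X-\Theta$ are independent and standard normal. Hence $X$ has the Lebesgue density
\begin{equation}\label{eq:f}
f(x)=(2\pi)^{-nd/2}\,\EE\, e^{-\|x-\Theta\|^2/2}.
\end{equation}

\subsection{Selective $p$-value}\label{sec:pvalue}

Let $A\subseteq\RR^{n\times d}$ be the set of inputs on which the clustering
algorithm returns $\{\cC_1,\cC_2\}$. So that conditioning on selection makes sense,
we assume throughout that $A$ is Borel and $\PP(X\in A)>0$. Put
\[
\nu_i=\frac{\ind\{i\in\cC_1\}}{|\cC_1|}-\frac{\ind\{i\in\cC_2\}}{|\cC_2|},\qquad
\sigma=\|\nu\|=\sqrt{\frac1{|\cC_1|}+\frac1{|\cC_2|}},\qquad v=\frac{\nu}{\sigma}.
\]
Then $X^\top\nu$ is the difference of the two cluster means. The test statistic
and the conditioning variable are
\[
T=\|X^\top v\|,\qquad Z=\bigl((I_n-vv^\top)X,\ X^\top v/T\bigr).
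\]
Almost surely $T>0$, and $Z$ lies in $\mathcal B\times\mathbb S^{d-1}$, where
$\mathcal B=\{b\in\RR^{n\times d}:b^\top v=0\}$ and $\mathbb S^{d-1}$ is the unit
sphere. Each point $z=(b,u)$ of this product labels a ray
\[
x_z(r)=b+r\,vu^\top,\qquad r>0,
\]
and $X=x_Z(T)$.

\begin{definition}[Selective $p$-value; \citealp{ZGZ}, Section~3.3]\label{def:p}
The selective $p$-value $p$ is the conditional tail probability
\[
\PP_{H_0}(T\ge r\mid X\in A,\ Z=z),
\]
evaluated at the observed values $(z,r)=(Z,T)$.
\end{definition}

Any two versions of the conditional distribution give the same $p$ almost surely
on $\{X\in A\}$. For computation, \citet{ZGZ} use the truncated $\chi$ tail
\begin{equation}\label{eq:pchi}
p_\chi=\frac{\int_{S\cap[T,\infty)}r^{d-1}e^{-r^2/2}\,dr}
{\int_S r^{d-1}e^{-r^2/2}\,dr},\qquad S=\{r>0:x_Z(r)\in A\}.
\end{equation}
We set $p_\chi=1$ if the denominator vanishes. Their statistic and truncation set
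are $\sigma T$ and $\sigma S$, and this rescaling changes neither $p$ nor $p_\chi$.

\section{Theoretical Guarantees}\label{sec:theory}

We begin with the type-I error.

\begin{theorem}[Selective type-I error control]\label{thm:size}
Let all probabilities be taken under $H_0$.
\begin{enumerate}[(I)]
\item If $X$ has a Lebesgue density $f$, and in particular if $X$ is given by
\eqref{eq:white}, then
\[
\PP(p\le\alpha\mid X\in A)=\alpha\qquad\text{for all }\alpha\in[0,1].
\]
\item If $X$ is given by \eqref{eq:white} and $X^\top\nu\sim\cN(0,\sigma^2I_d)$, then
$p=p_\chi$ almost surely on $\{X\in A\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:size}.
\end{proof}

Theorem~4.1 of \citet{ZGZ} is the conclusion of (I) under the hypotheses of (II).
Part (II) recovers their Lemma~3, on which their proof rests and ours does not.

We turn to power, in the setting that \citet{ZGZ} use for their Theorem~4.2. The
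rows of $H$ are now independent, with
\begin{equation}\label{eq:alt}
H_i\sim\cN(\beta_k,\Lambda)\quad(i\in\cC_k),\qquad X=H\hat\Lambda^{-1/2}.
\end{equation}
Here $d$ and the positive definite matrix $\Lambda$ are fixed, $n\ge d+2$, and
$\hat\Lambda$ is the sample covariance of the rows with divisor $n-1$. The vector
$\beta_k$ lists the coefficients of the $L^2$ projection of $\mu_{\cC_k}$ on the
basis, and we put $\Delta=\beta_1-\beta_2$. The quantities $T$, $Z$, $S$ and $p_\chi$
are computed from this $X$, and the test rejects when $p_\chi\le\alpha$.

\begin{theorem}[Statistical power]\label{thm:power}
Assume \eqref{eq:alt} with $\Delta\ne0$, and let $\xi\sim\chi_d$ be independent of
$H$. For every $\alpha\in(0,1]$,
\begin{equation}\label{eq:power}
\PP(p_\chi>\alpha\mid X\in A)\le\frac{1}{\alpha\,\PP(X\in A)}
\left(\frac{d}{n-1}+\frac{4(d+1)\sigma^2\tr\Lambda}{\|\Delta\|^2}
+\PP(\xi\notin S)\right).
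\end{equation}
Consequently, $\PP(p_\chi\le\alpha\mid X\in A)\to1$ along any sequence of models with
$n\to\infty$ such that
\begin{equation}\label{eq:pointwise}
\PP(r\in S)\to1\quad\text{for each }r>0
\end{equation}
and
\begin{equation}\label{eq:extra}
\|\Delta\|/\sigma\to\infty,\qquad \liminf\PP(X\in A)>0.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:power}.
\end{proof}

We now compare the hypotheses. \citet{ZGZ} let $n$ and
$\|\mu_{\cC_1}-\mu_{\cC_2}\|_\infty$ tend to infinity. They assume (i) that
$|\cC_1|/|\cC_2|$ has a limit in $(0,1)$, and (ii) that
$\inf_{r>\delta}\PP(r\in S)\to1$ for each $\delta>0$. We do not need (i), and (ii)
implies \eqref{eq:pointwise}. Their proof also uses the statements
$\|\Delta\|\to\infty$ and $\PP(X\in A)\to1$, which imply \eqref{eq:extra} because
$\sigma\le\sqrt2$.

These last two statements need justification. A large mean difference can be
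invisible to the basis: for $m=q=1$ and $\phi_1\equiv1$, the difference $a(2t-1)$
gives $\Delta=0$ for every $a$. Also, (ii) concerns fixed radii, whereas selection is
decided at the random radius $T$. The next result shows that the second gap makes
the literal statement false. It also shows that, for algorithms that ignore the
order of the subjects, both gaps close if (ii) holds for all radii
simultaneously.

\begin{proposition}\label{prop:hyp}
Consider the setting \eqref{eq:alt}.
\begin{enumerate}[(I)]
\item There are models and a clustering rule satisfying (i) and (ii), with $n$,
$\|\mu_{\cC_1}-\mu_{\cC_2}\|_\infty$ and $\|\Delta\|$ tending to infinity, for which
$\PP(p_\chi\le0.3\mid X\in A)=0$ for every $n$.
\item Suppose that permuting the subjects permutes the clusters accordingly, and
that along a sequence of models with $n\to\infty$,
\begin{equation}\label{eq:simultaneous}
\PP(r\in S\text{ for all }r>\delta)\to1\quad\text{for each }\delta>0.
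\end{equation}
Then $\PP(X\in A)\to1$ and $\|\Delta\|\to\infty$. Hence
$\PP(p_\chi\le\alpha\mid X\in A)\to1$ for every $\alpha\in(0,1]$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:aux}.
\end{proof}

\section{Discussions}\label{sec:discussion}

Theorem~\ref{thm:size} separates the exactness of the selective $p$-value from its
evaluation. Exactness needs only a density. The Gaussian hypothesis still matters
in practice, since it makes the unknown means cancel from the $p$-value. Without
it, $p$ may depend on unknown features of the null distribution, and $p_\chi$ need
not be uniform.

Neither Theorem~\ref{thm:size} nor the original type-I theorem covers whitening by
the sample covariance. In that case $X$ has identity sample covariance, so it has
no density. Moreover $T^2\le n-1$ by \eqref{eq:anova} below, so $X^\top\nu$ cannot be
$\cN(0,\sigma^2I_d)$. For exact tests with an unknown covariance matrix, see
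\citet{CG}.

\appendix

\section{Proof of Main Theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:size}}\label{app:size}

\paragraph{Proof of (I).}
The map $(b,y)\mapsto b+vy^\top$ is a linear isometry from $\mathcal B\times\RR^d$
onto $\RR^{n\times d}$. Polar coordinates $y=ru$ therefore show that, given $X\in A$,
the pair $(Z,T)$ has density
\begin{equation}\label{eq:g}
g(z,r)=\frac{r^{d-1}f(x_z(r))\,\ind\{x_z(r)\in A\}}{\PP(X\in A)}
\end{equation}
with respect to $dz\,dr$. Here $dz$ is Lebesgue measure on $\mathcal B$ times surface
measure on $\mathbb S^{d-1}$ (counting measure if $d=1$). Put
$G(z,r)=\int_r^\infty g(z,s)\,ds$. Then $G(\cdot,0)$ is the density of $Z$ given
$X\in A$, and Definition~\ref{def:p} reads
\begin{equation}\label{eq:ratio}
p=G(Z,T)/G(Z,0).
\end{equation}

Fix $\alpha\in(0,1)$ and a ray $z$ with $0<G(z,0)<\infty$; the other rays have total
probability zero. The function $G(z,\cdot)$ is continuous, nonincreasing and tends
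to $0$, so there is a least $c_z$ with $G(z,c_z)=\alpha G(z,0)$. On this ray,
$p\le\alpha$ exactly when $T\ge c_z$. Hence
\[
\PP(p\le\alpha\mid X\in A)=\int\!\!\int_{c_z}^\infty g(z,r)\,dr\,dz
=\alpha\int G(z,0)\,dz=\alpha .
\]
The cases $\alpha=0$ and $\alpha=1$ follow by monotonicity.\qed

\paragraph{Proof of (II).}
By hypothesis $X^\top v\sim\cN(0,I_d)$, while given $\Omega$ its law is
$\cN(\Theta^\top v,I_d)$. Thus $d=\EE\|X^\top v\|^2=d+\EE\|\Theta^\top v\|^2$, and so
$\Theta\in\mathcal B$ almost surely. For $z=(b,u)$, the Pythagorean theorem gives
$\|x_z(r)-\Theta\|^2=\|b-\Theta\|^2+r^2$. By \eqref{eq:f},
\[
f(x_z(r))=f(b)\,e^{-r^2/2}.
\]
Insert this in \eqref{eq:g}. The positive factor $f(b)/\PP(X\in A)$ cancels in
\eqref{eq:ratio}, which leaves \eqref{eq:pchi}.\qed

\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}

Let $w=\PP(\xi\in S\mid H)$. By \eqref{eq:pchi}, $wp_\chi\le\PP(\xi\ge T\mid H)$.
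Adding $(1-w)p_\chi\le1-w$ and taking expectations gives
\begin{equation}\label{eq:meanp}
\EE p_\chi\le\PP(\xi\ge T)+\PP(\xi\notin S).
\end{equation}

To bound the first term, put $D=H^\top v\sim\cN(\Delta/\sigma,\Lambda)$ and
$Q=I_n-1_n1_n^\top/n-vv^\top$. The matrix $Q$ is the orthogonal projection, of rank
$n-2$, that subtracts the cluster means. Therefore
\begin{equation}\label{eq:anova}
(n-1)\hat\Lambda=DD^\top+H^\top QH,
\end{equation}
and $V=\|QH\|^2/(n-1)$ has mean $\frac{n-2}{n-1}\tr\Lambda\le\tr\Lambda$. Since
$T^2=D^\top\hat\Lambda^{-1}D\ge\|D\|^2/\tr\hat\Lambda$, taking the trace in
\eqref{eq:anova} yields
\begin{equation}\label{eq:trace}
\frac1{T^2}\le\frac1{n-1}+\frac{V}{\|D\|^2}.
\end{equation}
Write $\kappa=\|\Delta\|/\sigma$. Markov's inequality for $\|D-\EE D\|^2$ shows that
$\PP(\|D\|<\kappa/2)\le4\tr\Lambda/\kappa^2$. When $\|D\|\ge\kappa/2$, Markov's
inequality for $\xi^2$ and \eqref{eq:trace} give
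$\PP(\xi\ge T\mid H)\le d/T^2\le d/(n-1)+4dV/\kappa^2$. Hence
\[
\PP(\xi\ge T)\le\frac{d}{n-1}+\frac{4(d+1)\tr\Lambda}{\kappa^2}.
\]
Together with \eqref{eq:meanp} and
$\PP(p_\chi>\alpha,\,X\in A)\le\EE p_\chi/\alpha$, this proves \eqref{eq:power}.

Finally, $\PP(\xi\notin S)$ is the integral of $\PP(r\notin S)$ against the $\chi_d$
density. Under \eqref{eq:pointwise} it tends to $0$ by dominated convergence, and
\eqref{eq:extra} then makes the right side of \eqref{eq:power} tend to $0$.\qed

\section{Proof of the Auxiliary Proposition}\label{app:aux}

We keep the notation of Appendix~\ref{app:power}.

\paragraph{Proof of (I).}
Take $m=q=1$, $\phi_1\equiv1$, $R\equiv1$, no measurement noise and no ridge penalty.
Let $|\cC_1|=\lfloor n/3\rfloor$, $\mu_{\cC_1}\equiv a$ and $\mu_{\cC_2}\equiv-a$, where
$n,a\to\infty$. Then $H_i\sim\cN(\pm a,1)$ and $\Delta=2a$. Let the rule return
$\{\cC_1,\cC_2\}$ on every input $x$, except that it returns another partition when
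$x$ has sample variance $1$ and $|x^\top v|>1$.

By \eqref{eq:anova}, $T^2=(n-1)D^2/(D^2+\|QH\|^2)$. As $H$ has a positive density and
$n\ge3$, the variable $T$ has no atoms and $\PP(T\le1)>0$. Since $X$ has sample
variance $1$, the selection event is $\{T\le1\}$. The sample variance of $x_Z(r)$ is
$1+(r^2-T^2)/(n-1)$, so $S$ contains every positive $r\ne T$. Thus $\PP(r\in S)=1$ for
all $r>0$, and (ii) holds. On the selection event, however,
$p_\chi=\PP(\xi\ge T\mid H)\ge\PP(\xi\ge1)>0.3$.\qed

\paragraph{Proof of (II).}
The density of $D$ is bounded by a constant depending only on $\Lambda$, and
$\EE V\le\tr\Lambda$. So $1/\|D\|$ and $V$ are bounded in probability, and by
\eqref{eq:trace} so is $1/T$. Since $X\in A$ exactly when $T\in S$,
\[
\PP(X\notin A)\le\PP(T\le\delta)+\PP\bigl((\delta,\infty)\not\subseteq S\bigr).
\]
Letting $n\to\infty$ and then $\delta\to0$ gives $\PP(X\in A)\to1$.

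Let $\tau$ exchange one row indexed by $\cC_1$ with one indexed by $\cC_2$. This
leaves $\hat\Lambda$ unchanged, so whitening $\tau H$ gives $\tau X$. As $n\ge3$, the
exchange changes the partition, so $X$ and $\tau X$ cannot both lie in $A$. The total
variation distance between the laws of $H$ and $\tau H$ is therefore at least
$2\PP(X\in A)-1$, which tends to $1$. These laws are Gaussian with the same
covariance, and their means are at Mahalanobis distance
$\sqrt2\,\|\Lambda^{-1/2}\Delta\|$. Their total variation distance thus equals
$2\Phi(\|\Lambda^{-1/2}\Delta\|/\sqrt2)-1$, where $\Phi$ is the standard normal
distribution function. Hence $\|\Delta\|\to\infty$, and \eqref{eq:extra} holds. Since
\eqref{eq:simultaneous} implies \eqref{eq:pointwise}, Theorem~\ref{thm:power}
applies.\qed

\end{document}
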